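# Laplacian Constrained Precision Matrix Estimation: Uniform Consistency and Its Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator of a graph Laplacian on $p$ nodes is consistent in the symmetrized Stein loss once the sample size $n$ is much larger than $\log p$. That loss is an average. We ask for a graph in which *every* effective resistance has small relative error, and we find the optimal rate with and without a limit on running time. With no limit, the rate is $\sqrt{\log(p)/n}$. In polynomial time it is $\min\{1,\sqrt{\log(p)/n}+p/n\}$. A convex program attains this bound, and unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient estimator improves the term $p/n$ by a power of $p$, even for Gaussian data on graphs of bounded degree. Uniform accuracy therefore takes $O(\log p)$ samples in principle, but $p^{1-o(1)}$ samples in polynomial time. We also settle the worst case complexity of reconstructing a graph from noisy effective resistances: unless $\mathsf P=\mathsf{NP}$, the best polynomial time algorithm amplifies small relative noise by a factor $\Theta(p)$.

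## 1 Introduction

A graph learned from data is usually passed to another algorithm, which uses it for clustering, interpolation, sampling or model reduction. Many such algorithms rely on the effective resistance $r_{ij}$ between nodes that need not be adjacent. It is therefore natural to ask whether a learned graph has the correct resistances.

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be independent $\mathcal N(0,(\mathbf L^\star)^\dagger)$ signals, where $\mathbf L^\star$ is the Laplacian of a connected weighted graph. For a pair $e=(i,j)$, the statistic

$$h_e=\frac1n\sum_{k=1}^n(\mathbf x_k(i)-\mathbf x_k(j))^2$$

is an unbiased estimate of $r^\star_e$. The combinatorial graph Laplacian estimator (CGLE) of Egilmez et al. (2017) minimizes

$$\sum_e w_eh_e-\log{\det}^\dagger(\mathbf L)\tag{1}$$

over Laplacians $\mathbf L$ of connected graphs with weights $w_e\ge0$. Here $\det^\dagger$ is the product of the nonzero eigenvalues. Pavez (2022) proved that for every graph, the symmetrized Stein loss of the CGLE satisfies

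$$\frac1{2(p-1)}\sum_e(\hat w_e-w_e^\star)(r_e^\star-\hat r_e)=O\Big(\sqrt{\log(p)/n}\Big).$$

The proof rests on two facts. All the $h_e$ have relative error $O(\sqrt{\log(p)/n})$, and the CGLE satisfies $\hat r_e\le h_e$, with equality on its own edges. Thus the CGLE never overestimates a resistance by much, and it is accurate on each of its edges. Only a lower bound for the remaining pairs is missing. This suggests studying the uniform loss

$$D(\widehat{\mathbf L},\mathbf L^\star)=\max_{i\ne j}\left|\frac{\hat r_{ij}}{r^\star_{ij}}-1\right|.\tag{2}$$

We show that in high dimensions, no efficient method can supply the missing bound. Our contributions are as follows.

- The minimax rate for (2) is $\sqrt{\log(p)/n}$ (Theorem 1). This elementary fact serves as a benchmark.
- A convex program with no tuning parameter attains the rate $\sqrt{\log(p)/n}+p/n$ on all graphs (Theorem 2).
- Our main result is that the term $p/n$ is necessary for polynomial time estimators, up to a factor $p^{o(1)}$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ (Theorem 3).
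- Given all resistances with relative error $\Delta\le1/p$, one can efficiently find a graph with loss $Cp\Delta$, while finding one with loss $cp\Delta$ is NP-hard (Theorems 2 and 4).

| Input | Unlimited time | Polynomial time: attained | Polynomial time: ruled out |
|---|---|---|---|
| $n$ signals | $\sqrt{\log(p)/n}$ | $\sqrt{\log(p)/n}+p/n$ | $p^{1-\eta}/n$, for any $\eta>0$ |
| Resistances with relative error $\Delta$ | $\Delta$ | $Cp\Delta$ | $cp\Delta$ |

*Table 1: Rates for the loss (2). All entries are capped at a constant.*

Throughout, an estimator must return a graph. The numbers $h_e$ already estimate the resistances optimally, but in general no graph has them as its resistances. Our results measure the cost of the Laplacian constraint itself.

Section 2 reviews related work and Section 3 fixes notation. Sections 4 and 5 treat consistency and hardness. Section 6 concludes.

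## 2 Related work

**Laplacian estimators.** Rates are known in the symmetrized Stein loss for Laplacians (Pavez, 2022) and M-matrices (Soloff et al., 2020), and in Frobenius norm for sparse Laplacians (Ying et al., 2021). Kelner et al. (2020) efficiently recover the edges of attractive Gaussian models when the nonzero partial correlations are bounded below. Recent methods sparsify a fitted Laplacian spectrally (Echave-Sustaeta Rodríguez et al., 2026) or build an estimate from resistances (Kjellson et al., 2026). Feng (2021) motivates a graph learning algorithm by the fact that $O(\log p)$ random voltage measurements preserve all resistances. We know of no earlier computational lower bound for the loss (2).

**Reconstruction from resistances.** Exact resistances determine a graph through one matrix inversion. Hoskins et al. (2018) posed the problem with noisy or missing values, and studied a nonconvex least squares formulation and a convex relaxation. Bennett et al. (2025) study exact queries. For tree metrics, which are a special case of resistance metrics, the best additive uniform fit can be approximated within a factor $3$ (Agarwala et al., 1999). For general graphs and relative error, we show that the corresponding factor is $\Theta(p)$.

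**Computational lower bounds.** Most gaps between statistical and computational rates rest on average case hypotheses, as in Berthet and Rigollet (2013). The closest result in spirit is that of Zhang et al. (2014), who use $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ for regression estimators that must return a sparse vector. Hardness caused by the required form of the output goes back to Pitt and Valiant (1988). Our reduction hides one instance among many and then uses a covering argument. This idea comes from lower bounds for instance compression (Fortnow and Santhanam, 2011; Drucker, 2015).

## 3 Preliminaries

The letters $c,C$ denote positive universal constants, which may change between occurrences. We assume $p\ge10$ and $n\ge C\log p$. For $e=(i,j)$, let $\mathbf g_e$ have entries $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. Then

$$\mathbf L=\sum_ew_e\mathbf g_e\mathbf g_e^\top,\qquad r_e=\mathbf g_e^\top\mathbf L^\dagger\mathbf g_e.$$

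We write $d_i=L_{ii}$ for the weighted degree, $\mathbf\Pi$ for the projection onto $\mathbf 1^\perp$, and $\mathbf S=n^{-1}\sum_k\mathbf x_k\mathbf x_k^\top$. Resistance is a metric, and $1/d_i\le r_{ij}\le1/w_{ij}$. Numbers $h_e$ are *$\Delta$-accurate* if $|h_e/r_e^\star-1|\le\Delta$ for all pairs $e$.

The *Kron reduction* $\mathbf L^A$ is the Schur complement of $\mathbf L$ onto a node set $A$. For $a\in A$, let $\beta_x(a)$ be the probability that the weighted random walk from $x$ first hits $A$ at $a$. The function $\beta(a):x\mapsto\beta_x(a)$ is harmonic outside $A$. We use the following standard facts (Dörfler and Bullo, 2013; Lyons and Peres, 2016).

- **(K1)** $\mathbf L^A$ is a Laplacian with the same resistances on $A$ as $\mathbf L$. Its weights are at least, and its weighted degrees at most, those of $\mathbf L$. Reductions can be taken in stages.
- **(K2)** $f^\top\mathbf Lf\ge f_A^\top\mathbf L^Af_A$, with equality when $f$ is harmonic outside $A$.
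- **(K3)** The weight of $(a,b)$ in $\mathbf L^A$ is $\sum_xw_{ax}\beta_x(b)$, the current reaching $a$ under the potential $\beta(b)$.
- **(K4)** $r_{xy}=r^0_{xy}+(\beta_x-\beta_y)^\top(\mathbf L^A)^\dagger(\beta_x-\beta_y)$, where $r^0$ is the resistance after merging $A$ into one node.

An estimator is *efficient* if it is a randomized algorithm whose running time is polynomial in $p$, $n$ and $\max|\log w_e^\star|$, the maximum being over true edges. It reads the signals to polynomially many bits and returns a connected graph with rational weights.

Our source of hardness is the following consequence of the PCP theorem.

**Gap coloring** (Petrank, 1994; Feige et al., 2002). *There is $\gamma>0$ for which it is NP-hard to distinguish 5-regular graphs on $m$ vertices that are 3-colorable from those in which every 3-coloring leaves at least $\gamma m$ edges monochromatic.*

## 4 Consistency

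**Theorem 1.** *There is an estimator such that, for every $\mathbf L^\star$, $D(\widehat{\mathbf L},\mathbf L^\star)\le C\sqrt{\log(p)/n}$ with probability at least $1-1/p^2$. For every estimator there is a weighted star on which $D(\widehat{\mathbf L},\mathbf L^\star)\ge c\sqrt{\log(p)/n}$ with probability at least $1/2$.*

The estimator in Theorem 1 solves a nonconvex problem. To obtain a convex one, we linearize the resistances around a pilot covariance $\mathbf M\succeq0$ with range $\mathbf 1^\perp$. The same linearization of the inverse is used for debiasing by Janková and van de Geer (2015). Define

$$\rho(\mathbf L)=\|\mathbf M^{1/2}\mathbf L\mathbf M^{1/2}-\mathbf\Pi\|_{\rm op},\qquad \bar r_e(\mathbf L)=\mathbf g_e^\top(2\mathbf M-\mathbf M\mathbf L\mathbf M)\mathbf g_e,$$

and minimize over Laplacians the convex function

$$\Phi(\mathbf L)=\max_e\left|\frac{\bar r_e(\mathbf L)}{h_e}-1\right|+4\rho(\mathbf L)^2.\tag{3}$$

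**Theorem 2.** *(a) There is an efficient estimator such that, for every $\mathbf L^\star$, with probability at least $1-2/p^2$,*

$$D(\widehat{\mathbf L},\mathbf L^\star)\le C\min\Big\{1,\sqrt{\frac{\log p}n}+\frac pn\Big\}.$$

*For $n\ge Cp$ it minimizes (3) with $\mathbf M=\mathbf S$.*

*(b) Given $\Delta\in(0,1/2]$ and $\Delta$-accurate rational numbers $h_e$, a graph with $D(\widehat{\mathbf L},\mathbf L^\star)\le C\min\{1,p\Delta\}$ can be computed in polynomial time.*

### 4.1 Proof of Theorem 1

Each $nh_e/r^\star_e$ is chi-squared with $n$ degrees of freedom. By a union bound, with probability at least $1-1/p^2$,

$$h\text{ is }\Delta\text{-accurate for }\Delta=C\sqrt{\log(p)/n}.\tag{4}$$

Choose a graph that minimizes $\max_e|h_e/\hat r_e-1|$ to within $\Delta$. Under (4) its value is at most $2\Delta$, so its loss is $O(\Delta)$.

For the lower bound, let $\mathbf L_0$ be the star with unit weights. Obtain $\mathbf L_j$ by giving its $j$th edge resistance $1+t$, where $t=c\sqrt{\log(p)/n}\le1$. A graph with loss below $t/3$ identifies $j$. The Kullback–Leibler (KL) divergence between the laws of the sample under $\mathbf L_j$ and $\mathbf L_0$ is at most $nt^2/4$. By Fano's inequality, a uniformly chosen $j$ is identified with probability at most $(nt^2/4+\log2)/\log(p-1)\le1/2$. ∎

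### 4.2 Proof of Theorem 2

The point of (3) is that the error of the pilot enters only through its square.

**Proposition 1.** *Suppose that $h$ is $\Delta$-accurate, $\Delta\le1/20$, and $\rho_\star:=\rho(\mathbf L^\star)\le1/4$. If $\Phi(\widehat{\mathbf L})\le\Phi(\mathbf L^\star)+\Delta$, then $\widehat{\mathbf L}$ is connected and $D(\widehat{\mathbf L},\mathbf L^\star)\le5\Delta+9\rho_\star^2$.*

*Proof.* First, $\mathbf g_e^\top\mathbf M\mathbf g_e\le(1+\rho_\star)r_e^\star\le2h_e$. If $\rho(\mathbf L)\le1/2$, then $\mathbf A=\mathbf M^{1/2}\mathbf L\mathbf M^{1/2}$ is invertible on $\mathbf 1^\perp$, and

$$\mathbf A^\dagger-(2\mathbf\Pi-\mathbf A)=(\mathbf A-\mathbf\Pi)^2\mathbf A^\dagger.$$

Evaluating this quadratic form at $\mathbf M^{1/2}\mathbf g_e$ gives

$$0\le r_e(\mathbf L)-\bar r_e(\mathbf L)\le4\rho(\mathbf L)^2h_e.\tag{5}$$

Hence $\Phi(\mathbf L^\star)\le2\Delta+8\rho_\star^2$, and $\Phi(\widehat{\mathbf L})\le3\Delta+8\rho_\star^2<1$. It follows that $\rho(\widehat{\mathbf L})\le1/2$. Now (5) gives $|\hat r_e/h_e-1|\le\Phi(\widehat{\mathbf L})$, so the loss is at most $(1+\Delta)\Phi(\widehat{\mathbf L})+\Delta$. ∎

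We turn to the theorem. The complete graph with weights $1/h_e$ has $\hat r_e\le h_e$, and so has loss at most $1$ when $h$ is $1/2$-accurate. This covers the cases $n<Cp$ and $p\Delta>c$.

For (a), the bound for Gaussian sample covariances (Vershynin, 2018, Theorem 4.6.1) gives

$$\rho_\star=\|(\mathbf L^\star)^{1/2}\mathbf S(\mathbf L^\star)^{1/2}-\mathbf\Pi\|_{\rm op}\le C\sqrt{p/n}$$

with probability at least $1-2e^{-p}$. Combine this with (4) and Proposition 1.

For (b), let $\widetilde{\mathbf L}$ minimize (1) to within $\Delta$, and put $\mathbf M=\widetilde{\mathbf L}^\dagger$. Let $\lambda_k$ be the nonzero eigenvalues of $\widetilde{\mathbf L}(\mathbf L^\star)^\dagger$. As in Pavez (2022), we use $\sum_e\tilde w_er_e^\star=\sum_k\lambda_k$ and $\sum_ew_e^\star r_e^\star=p-1$. Comparing the values of (1) at $\widetilde{\mathbf L}$ and $\mathbf L^\star$ gives

$$\sum_k\big((1-\Delta)\lambda_k-\log\lambda_k\big)\le(1+\Delta)(p-1)+\Delta.$$

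With $\mu_k=(1-\Delta)\lambda_k$, this implies $\sum_k(\mu_k-1-\log\mu_k)\le3p\Delta$. Every term is nonnegative. For $p\Delta\le c$ we obtain $\rho_\star^2=\max_k(1/\lambda_k-1)^2\le Cp\Delta$, and Proposition 1 applies.

Both convex programs can be restricted to the box $0\le w_e\le2/h_e$, which contains $w^\star$. The ellipsoid method solves them to the required accuracy in polynomial time (Grötschel et al., 1988). ∎

## 5 Hardness

**Theorem 3.** *There are $c,C>0$ with the following property. Fix $\eta\in(0,1)$ and a polynomially bounded sample size $n=n(p)$. Suppose that an efficient estimator satisfies*

$$\mathbb P\Big(D(\widehat{\mathbf L},\mathbf L^\star)\le c\min\Big\{1,\frac{p^{1-\eta}}n\Big\}\Big)\ge\frac34$$

*for all large $p$ and all connected graphs with at most $15$ neighbors per node and edge weights in $[c,Cnp^2]$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Then no efficient estimator, including the CGLE, is uniformly consistent when $n\le p^{1-\eta}$. None attains the minimax rate when $\log p\ll n\le p^{2-\eta}$. In contrast, (3) is uniformly consistent when $n\gg p$, and attains the minimax rate when $n\ge p^2$. By (K1), allowing the estimator to add hidden nodes changes nothing.

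**Theorem 4.** *There is $c>0$ with the following property. Let $\Delta=\Delta(p)\in(0,1/2]$ be rational and computable in time polynomial in $p$. If a polynomial time algorithm turns every $\Delta$-accurate input into a graph with $D(\widehat{\mathbf L},\mathbf L^\star)\le c\min\{1,p\Delta\}$, then $\mathsf P=\mathsf{NP}$.*

### 5.1 Construction

Both theorems use one family of graphs. It depends on rational constants $\alpha\in(0,1/40]$ and $\Lambda\ge1$.

Let $G$ be a graph of maximum degree at most $5$ on $\{1,\dots,N\}$, where $N=2^H\ge64$. Greedily give each vertex a *type* $\tau(u)\in\{1,\dots,6\}$, so that neighbors have different types. Let $z:\{1,\dots,N\}\to\mathbb Z_3$ be any coloring, and let $P\ge N$.

**Terminals.** The set $T$ has $30$ nodes. For each type $\tau$ it contains two *anchors* $s_\tau,t_\tau$ and three *hubs* $(\tau,i)$, $i\in\mathbb Z_3$. The following pairs of terminals are *allowed*:

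- an anchor and a hub of the same type, with nominal weight $\omega_{ab}=N$;
- two hubs $(\tau,i)$ and $(\tau',i')$ with $i\ne i'$, with nominal weight $\omega_{ab}=P$.

All other pairs of distinct terminals are *forbidden*.

**Trees.** Each anchor is the root of its own complete binary tree with $N$ leaves. The leaves are called *ports* and are indexed by the vertices of $G$. Ports have height $0$. An edge between heights $\ell$ and $\ell+1$ has weight $W_\ell=\Lambda4^\ell$.

**Cores.** Each vertex $u$ of $G$ gives three *cores* $u_j$, $j\in\mathbb Z_3$. The core $u_j$ is joined:

- to the hub $(\tau(u),z(u)+j)$, with weight $1$;
- to port $u$ in the trees of $s_{\tau(u)}$ and $t_{\tau(u)}$, with weight $\alpha$;
- to $v_j$ for each neighbor $v$ of $u$ in $G$, with weight $\alpha$.

We call the edges of weight $\alpha$ *light*. Let $\mathbf L_0(G,z)$ be the resulting Laplacian. It has $27N+6$ nodes and no edges between terminals. Every node is connected to $T$, so its reduction onto $T$ is defined.

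**Lemma 1.** *If $z$ is a proper coloring, then in the reduction of $\mathbf L_0(G,z)$ onto $T$, allowed pairs have weight at most $N$ and forbidden pairs have weight at most $49\alpha^2N$.*

The proof is in Appendix A. Call $\mathbf L$ *admissible* if it is obtained from some $\mathbf L_0(G,z)$ by adding edges between terminals, and the weights $\kappa$ of its reduction onto $T$ satisfy

$$\omega_{ab}\le\kappa_{ab}\le2\omega_{ab}\ \text{ for allowed pairs},\qquad\kappa_{ab}\le49\alpha^2N\ \text{ for forbidden pairs}.\tag{6}$$

Edges between terminals add directly to $\kappa$. By Lemma 1, if $z$ is proper, then adding every allowed pair with weight $\omega_{ab}$ gives an admissible graph.

Any connected graph $\widehat{\mathbf L}$ on the same nodes defines a coloring of $G$. Let $\hat\beta$ be its hitting probabilities on $T$, and set

$$\hat z(u)=\arg\max_{i\in\mathbb Z_3}\ \hat\beta_{u_0}\big((\tau(u),i)\big).\tag{7}$$

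This coloring can be computed in polynomial time.

**Proposition 2.** *There are universal constants $\alpha,\Lambda,\delta$ such that, if $\mathbf L$ is admissible and $D(\widehat{\mathbf L},\mathbf L)\le\delta N/P$, then $\hat z$ leaves at most $\gamma N/8$ edges of $G$ monochromatic.*

The idea is as follows. The hubs are so close together that the data say almost nothing about which hub a given core uses. However, an accurate graph must contain the light edges, and the trees tie most of its ports to their anchors. To avoid a forbidden connection between $s_\tau$ and $t_\tau$, it must attach most cores to hubs of their own type. Monochromatic edges then create forbidden connections between hubs. These cannot be cancelled, since weights are nonnegative.

We first deduce the two theorems, and prove Proposition 2 in Section 5.4.

### 5.2 Proof of Theorem 3

**Part 1: bounded degree.** Let $\mathbf L(G,z)$ be $\mathbf L_0(G,z)$ with the allowed pairs added at their nominal weights. Put $\varepsilon=\delta N/P$ and $Q=3N^2/\varepsilon$.

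Attach to each hub $a$ a path $a,a^1,\dots,a^N$ whose edges have weight $Q$. Move each unit edge $(u_j,a)$ to $(u_j,a^u)$, and call the result $\mathbf L^\sharp(G,z)$. It has $p=45N+6$ nodes, each with at most $15$ neighbors. We take

$$P=\max\{N,\lceil np^\eta\rceil\},$$

so all weights lie in $[c,Cnp^2]$.

On the original nodes,

$$r\le r^\sharp\le(1+\varepsilon/3)\,r.\tag{8}$$

The first inequality follows by contracting the paths. For the second, take a unit electrical flow in $\mathbf L(G,z)$. Let $\theta_u$ be its values on the at most $N$ core edges at a given hub. Route these flows along the new path. This adds energy at most

$$\frac NQ\Big(\sum_u|\theta_u|\Big)^2\le\frac{N^2}Q\sum_u\theta_u^2.$$

Summing over hubs and applying Thomson's principle proves (8).

For small $c$, the loss assumed in the theorem is at most $\varepsilon/3$. Suppose that $z$ is proper, and run the estimator on signals from $\mathbf L^\sharp(G,z)$. Reduce its output onto the original nodes. By (8), with probability at least $3/4$ the reduced graph has loss at most $\varepsilon$ relative to $\mathbf L(G,z)$. On that event, Proposition 2 gives a coloring with at most $\gamma N/8$ monochromatic edges.

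**Part 2: a few colors are hidden from the data.** Let $z'$ differ from $z$ on at most $m$ vertices. It need not be proper. Passing from $\mathbf L^\sharp=\mathbf L^\sharp(G,z)$ to $\mathbf L'=\mathbf L^\sharp(G,z')$ moves one endpoint of at most $3m$ unit edges.

Write $\|\mathbf v\|_*^2=\mathbf v^\top(\mathbf L^\sharp)^\dagger\mathbf v$. A moved edge has old and new vectors $\mathbf g,\mathbf g'$. Any two hubs are joined by a path of at most two allowed hub pairs, so

$$\|\mathbf g\|_*\le1,\qquad\|\mathbf g-\mathbf g'\|_*^2\le\frac2P+\frac{2N}Q\le\frac4P.$$

Since $\mathbf g'\mathbf g'^\top-\mathbf g\mathbf g^\top=\mathbf g'(\mathbf g'-\mathbf g)^\top+(\mathbf g'-\mathbf g)\mathbf g^\top$, we get

$$F:=\big\|(\mathbf L^\sharp)^{\dagger/2}(\mathbf L'-\mathbf L^\sharp)(\mathbf L^\sharp)^{\dagger/2}\big\|_{\rm F}\le\frac{18m}{\sqrt P}.$$

For $\lambda\ge1/2$ we have $\lambda-1-\log\lambda\le(\lambda-1)^2$. Hence, when $F\le1/2$, the KL divergence between the two laws of the sample is at most $nF^2/2$. By Pinsker's inequality,

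$$p^\eta\ge6000m^2\quad\Longrightarrow\quad\text{the two laws are within total variation }1/8.\tag{9}$$

**Part 3: solving one instance without its coloring.** Given a large $m$, take the smallest power of two $N\ge\max\{m,64\}$ with $p^\eta\ge6000m^2$. Then $N$, $p$ and $n$ are polynomial in $m$. Let $q=\lfloor N/m\rfloor\ge N/(2m)$.

Fix a proper coloring of each 3-colorable 5-regular graph on $m$ vertices, and let $\mathcal D$ be any distribution on these graphs. Draw $G_1,\dots,G_q$ independently from $\mathcal D$. Let $G$ be their disjoint union, padded with isolated vertices, and let $z$ be the corresponding proper coloring.

Apply Part 1. Say that block $k$ is *solved* if the decoded coloring leaves fewer than $\gamma m$ of its edges monochromatic. With probability at least $3/4$, at most $N/(8m)\le q/4$ blocks are unsolved. Therefore some fixed block $k$ is solved with probability at least $9/16$.

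Now replace $z$ by $0$ on block $k$ before generating the signals. By (9), this lowers the success probability by at most $1/8$. The experiment no longer uses a coloring of $G_k$.

The rounded Gaussian signals can be simulated in polynomial time with total variation error at most $1/8$. Indeed, all coordinate variances lie between $1/\mathrm{poly}(p)$ and $\mathrm{poly}(p)$, so a simulation with polynomially many extra bits rounds every coordinate correctly with high probability. The success probability remains at least $1/4$.

By averaging, we can fix the other blocks, their colorings and all random bits. This gives a deterministic circuit that solves an input drawn from $\mathcal D$ with probability at least $1/4$. Its size is bounded by a polynomial in $m$ that does not depend on $\mathcal D$.

**Part 4: all instances.** Apply Part 3 repeatedly, each time with $\mathcal D$ uniform on the 3-colorable instances that no earlier circuit solves. There are at most $2^{m^2}$ instances, so $O(m^2)$ circuits solve all of them.

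Given a graph, run all these circuits. Accept if one returns a coloring with fewer than $\gamma m$ monochromatic edges. This decides gap coloring with circuits of polynomial size, so $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

**Remark 1.** The factor $p^\eta$ is used only to hide an entire block. Appendix B removes it under a stronger complexity assumption.

### 5.3 Proof of Theorem 4

Take an instance of gap coloring with $m\ge64$ vertices. Pad it with isolated vertices to a power of two $N<2m$. Put $p=27N+6$ and $P=\max\{N,16/\Delta\}$.

Let $\mathbf K$ be the Laplacian on $T$ with weight $2\omega_{ab}$ on allowed pairs and $49\alpha^2N$ on forbidden pairs. Suppose that $z$ is a proper coloring. By Lemma 1, we can add edges between the terminals of $\mathbf L_0(G,z)$ so that its reduction onto $T$ is exactly $\mathbf K$. Call this admissible graph $\mathbf L^\star$. By (K4),

$$r^\star_{xy}=r^0_{xy}+(\beta^z_x-\beta^z_y)^\top\mathbf K^\dagger(\beta^z_x-\beta^z_y).\tag{10}$$

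Here $\beta^z$ denotes hitting probabilities on $T$ in $\mathbf L_0(G,z)$, which are unaffected by edges between terminals. The term $r^0$ does not depend on $z$.

Define $h_{xy}$ by (10), with $z$ replaced by the constant coloring $0$. These numbers can be computed from $G$ in polynomial time. We claim that they are $\Delta$-accurate.

Merging the three hubs of each type gives a network that does not depend on $z$. Hence neither $\beta^z_x(a)$ for an anchor $a$, nor $\sum_i\beta^z_x((\tau,i))$, depends on $z$. Moreover, the shift $u_j\mapsto u_{j+1}$, $(\tau,i)\mapsto(\tau,i+1)$ is an automorphism of $\mathbf L_0(G,z)$ that fixes every tree node. A walk from a tree node therefore hits the three hubs of a type with equal probabilities. It follows that $\beta_x^z$ is independent of $z$ whenever $x$ is not a core. So $h_{xy}=r^\star_{xy}$ unless $x$ or $y$ is a core.

If $x$ is a core, then $r^\star_{xy}\ge1/d_x\ge1/2$. Put $\mathbf b=\beta^z_x-\beta^z_y$ and $\mathbf b'=\beta^0_x-\beta^0_y$, so that

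$$r^\star_{xy}-h_{xy}=(\mathbf b+\mathbf b')^\top\mathbf K^\dagger(\mathbf b-\mathbf b').$$

Both $\mathbf b\pm\mathbf b'$ sum to zero and have $\ell_1$ norm at most $4$, and $\mathbf b-\mathbf b'$ is supported on hubs. By the maximum principle, a unit current between two hubs produces a potential whose oscillation equals their resistance, which is at most $2/P$. Thus $\mathbf K^\dagger(\mathbf b-\mathbf b')$ has oscillation at most $4/P$, and

$$|r^\star_{xy}-h_{xy}|\le8/P\le\Delta\,r^\star_{xy}.$$

This proves the claim.

For small $c$ we have $c\min\{1,p\Delta\}\le\delta N/P$. Run the assumed algorithm on $h$ for its allotted time, and decode its output by (7). Accept if this produces a coloring with fewer than $\gamma m$ monochromatic edges. By Proposition 2, this decides gap coloring. ∎

### 5.4 Proof of Proposition 2

The graph $\widehat{\mathbf L}$ is arbitrary, so all its properties must be derived from its resistances. We use two general lemmas. The first recovers weights from resistances.

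**Lemma 2.** *Let two connected graphs satisfy $|\hat r_{xy}-r_{xy}|\le\xi$ for all pairs. If $\xi d_u\le1/4$, then $\hat d_u\le2d_u$, and $|\hat w_{uv}-w_{uv}|\le4\xi d_ud_v$ for every $v\ne u$.*

*Proof.* Let $\mathbf R$ be the matrix of resistances. As bilinear forms on $\mathbf 1^\perp$, $\mathbf L^\dagger=-\mathbf R/2$. Therefore

$$\widehat{\mathbf L}-\mathbf L=\widehat{\mathbf L}(\mathbf L^\dagger-\widehat{\mathbf L}^\dagger)\mathbf L=\tfrac12\widehat{\mathbf L}(\widehat{\mathbf R}-\mathbf R)\mathbf L.$$

A row of a Laplacian has $\ell_1$ norm equal to twice its diagonal entry. So $|\hat L_{uv}-L_{uv}|\le2\xi\hat d_ud_v$. Taking $v=u$ gives the first claim, and the second follows. ∎

The second lemma says that when two terminals are weakly connected, their hitting probabilities rarely change across the same edge. We write $\nabla_ef=\mathbf g_e^\top f$.

**Lemma 3.** *For a connected graph, a terminal set $T$, and distinct $a,b\in T$,*

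$$\sum_ew_e\min\{|\nabla_e\beta(a)|,|\nabla_e\beta(b)|\}^2\le2\kappa_{ab}.$$

*Proof.* Put $f=\beta(a)$ and $g=\beta(b)$, and let $\mathcal E$ be the quadratic form of $\mathbf L$. On each edge, $|\nabla_e\max(f,g)|\le\max\{|\nabla_ef|,|\nabla_eg|\}$. So the left side is at most $\mathcal E(f)+\mathcal E(g)-\mathcal E(\max(f,g))$.

The functions $\max(f,g)$ and $f+g$ agree on $T$, and $f+g$ is harmonic elsewhere. By (K2),

$$\mathcal E(\max(f,g))\ge\mathcal E(f+g)=\mathcal E(f)+\mathcal E(g)-2\kappa_{ab}.\qquad∎$$

We now prove Proposition 2. Put $\varepsilon=\delta N/P\le\delta$. In this proof, $C$ does not depend on $\alpha$, $\Lambda$ or $\delta$. We take $\delta\le\alpha^2$ small in terms of $\alpha$ and $\Lambda$, so that the hypothesis of Lemma 2 holds each time it is used.

By (6), resistances in $\mathbf L$ are at most $2/P$ between hubs and at most $4/N$ between terminals. Every node is within resistance $4/3$ of a terminal, so all resistances are at most $3$. In the reduction onto $T$, hubs have weighted degree at most $60P$. Anchors have weighted degree at most $6N+26\cdot49\alpha^2N\le7N$.

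**Part 1: forbidden pairs stay weak.** Let $\hat\kappa$ be the weights of the reduction of $\widehat{\mathbf L}$ onto $T$. We show that

$$\hat\kappa_{ab}\le C\alpha^2N\quad\text{for every forbidden pair.}\tag{11}$$

If $a$ is an anchor, apply Lemma 2 to the reductions onto $T$, with $\xi=4\varepsilon/N$. This gives $|\hat\kappa_{ab}-\kappa_{ab}|\le C\varepsilon P=C\delta N$, which proves (11) in this case. It also gives

$$\sum_{b\ne a}\hat\kappa_{ab}\le14N\quad\text{for every anchor }a.\tag{12}$$

If $a$ and $b$ are hubs, they have different types. Reduce further, onto the hubs alone. By (K3), the weight of $(a,b)$ becomes

$$\kappa_{ab}+\sum_{s\text{ anchor}}\kappa_{as}\,\pi_s,$$

where $\pi_s$ is the probability that the walk on $T$ from $s$ first meets the hubs at $b$.

If $s$ has the type of $a$, its first step must use a forbidden pair in order to reach $b$. Then $\pi_s\le C\alpha^2$, while $\kappa_{as}\le2N$. For the other anchors, $\kappa_{as}\le49\alpha^2N$. So the reduced weight is at most $C\alpha^2N$.

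Apply Lemma 2 to the reductions onto the hubs, with $\xi=2\varepsilon/P$. The corresponding weight for $\widehat{\mathbf L}$ differs by at most $C\delta N$. By (K1), that weight is at least $\hat\kappa_{ab}$, and (11) follows.

**Part 2: light edges are present.** Cores have weighted degree at most $2$, and ports at most $2\Lambda$. Apply Lemma 2 to the full graphs, with $\xi=3\delta$. For each light edge $e$,

$$\hat w_e\ge\alpha-48\delta\Lambda\ge\alpha/2.$$

Put $\theta=1/100$. Call a light edge *bad* if, for some forbidden pair $(a,b)$, both $\hat\beta(a)$ and $\hat\beta(b)$ change by at least $\theta$ across it. Apply Lemma 3 to $\widehat{\mathbf L}$ and use (11). There are at most $C\alpha N$ bad edges.

**Part 3: most ports follow their anchors.** Fix an anchor $a$, and put $f=\hat\beta(a)$. By (K2) and (12), $f^\top\widehat{\mathbf L}f\le14N$.

For $0\le\ell<H$, let $A_\ell$ consist of the nodes of height at least $\ell$ in the tree of $a$. Resistances within $A_\ell$ are at most $3/W_\ell$. Nodes at heights $\ell$ and $\ell+1$ have weighted degrees at most $2W_\ell$ and $6W_\ell$. The second bound also holds for the root, whose edges to terminals have total weight at most $7N\le4W_{H-1}$.

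Apply Lemma 2 to the reductions onto $A_\ell$, with $\xi=3\delta/W_\ell$. In the reduction of $\widehat{\mathbf L}$, each tree edge between heights $\ell$ and $\ell+1$ has weight at least $(1-144\delta)W_\ell\ge W_\ell/2$. By (K2), the sum of $(\nabla_ef)^2$ over these edges is at most $28N/W_\ell$.

Each such edge lies above $2^\ell$ ports, and $f(a)=1$. Minkowski's inequality gives

$$\Big(\sum_{y\text{ port of }a}(1-f(y))^2\Big)^{1/2}\le\sum_{\ell\ge0}\Big(\frac{28N\,2^\ell}{\Lambda4^\ell}\Big)^{1/2}\le20\sqrt{N/\Lambda}.$$

Call a port $y$ of an anchor $a$ *bad* if $\hat\beta_y(a)\le1-\theta$. There are at most $CN/\Lambda$ bad ports.

**Part 4: decoding.** Call a vertex $u$ of $G$ *good* if no light edge at $u_0$ is bad and neither port adjacent to $u_0$ is bad. At most $C(\alpha+1/\Lambda)N$ vertices are not good.

Let $u$ be good, and let $s,t$ be the anchors of its type. The two ports adjacent to $u_0$ put mass more than $1-\theta$ on $s$ and on $t$, respectively.

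Suppose that $\hat\beta_{u_0}(s)>1-2\theta$. Then both $\hat\beta(s)$ and $\hat\beta(t)$ change by more than $1-3\theta$ across the edge from $u_0$ to the port of $t$. The pair $(s,t)$ is forbidden, so that edge would be bad. Hence $\hat\beta_{u_0}(s)\le1-2\theta$.

It follows that $\hat\beta(s)$ changes by at least $\theta$ across the edge from $u_0$ to the port of $s$. That edge is not bad. So $\hat\beta_{u_0}(b)<2\theta$ for every $b$ that forms a forbidden pair with $s$. The same argument applies to $t$.

Together, these bounds cover all $27$ terminals other than the hubs of type $\tau(u)$. The hub selected in (7) therefore has mass at least $(1-54\theta)/3>0.15$.

Finally, suppose that adjacent good vertices $u,v$ both receive color $i$. The hubs $a=(\tau(u),i)$ and $b=(\tau(v),i)$ form a forbidden pair. From $u_0$ to $v_0$, $\hat\beta(a)$ falls from above $0.15$ to below $0.02$, and $\hat\beta(b)$ does the reverse. This makes the edge $(u_0,v_0)$ bad, a contradiction.

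Every monochromatic edge thus has an endpoint that is not good, so there are at most $C(\alpha+1/\Lambda)N$ such edges. Choose $\alpha$ and $\Lambda$ to make this at most $\gamma N/8$, and then choose $\delta$. ∎

## 6 Conclusion

Laplacian constraints allow efficient estimation in an average loss from $O(\log p)$ samples. The same number of samples determines a graph with uniformly accurate resistances, but finding such a graph in polynomial time requires $p^{1-o(1)}$ samples, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Efficiency costs an additive term $p/n$ in the rate, and the convex program (3) pays no more than that. For adversarial noise in the resistances, it costs a factor $\Theta(p)$.

These are worst case results. The hard graphs have weights on many scales, and the constant $c$ is small. It remains open whether an efficient estimator can match all resistances within a large constant factor when $n\ll p$. The exact uniform rate of the CGLE is also open, as is the analogous question for M-matrices.

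## Appendix A: Proof of Lemma 1

Define the *home* of a core to be its hub, and the home of a tree node to be its root. We first show that

$$\beta_x(b)\le7\alpha\quad\text{for every nonterminal }x\text{ and every terminal }b\text{ other than its home.}\tag{13}$$

A core has at most seven light edges, so its first step misses its hub with probability at most $7\alpha$.

For a tree, let $\psi$ be the probability of visiting a core before the root. Under the potential $\psi$, the current entering each port from the cores is at most $3\alpha$. An edge above height $\ell$ therefore carries current at most $3\alpha2^\ell$. Summing potential drops,

$$\psi\le\sum_{\ell\ge0}\frac{3\alpha2^\ell}{\Lambda4^\ell}\le6\alpha.$$

This proves (13).

Let $a$ be a hub. At most $N$ cores have home $a$, and by (K3), $\kappa_{ab}$ is the sum of $\beta_x(b)$ over these cores. Hence $\kappa_{ab}\le N$, which covers all allowed pairs.

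Now let $(a,b)$ be forbidden, and let $x$ be one of these cores. Because $z$ is proper, the home of each light neighbor of $x$ forms an allowed pair with $a$, and so differs from $b$. Conditioning on the first step and using (13), we get $\beta_x(b)\le(7\alpha)^2$. Hence $\kappa_{ab}\le49\alpha^2N$.

The remaining case is a pair of anchors $a,b$. Under the potential $\beta(b)$, the current reaching $a$ equals the net current entering its tree. That current enters through at most $3N$ light edges. By (13), each contributes at most $7\alpha^2$. Thus $\kappa_{ab}\le21\alpha^2N$. ∎

## Appendix B: Removing the factor $p^\eta$

The assumption below is of the same kind as the gap exponential time hypothesis (Dinur, 2016). Under it, Theorem 2(a) is optimal up to a constant factor.

**Proposition 3.** *Suppose that, for some $\zeta>0$, gap coloring has no randomized algorithm with running time $O(e^{\zeta m})$. Let $n(p)$ be polynomially bounded and computable in polynomial time. Then there is $c_\zeta>0$ such that no efficient estimator achieves loss at most $c_\zeta\min\{1,p/n\}$ with probability at least $3/4$ on all connected graphs, for all large $p$.*

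*Proof.* Pad an instance $G$ to $N<2m$ vertices, as in Section 5.3. Use the graphs $\mathbf L(G,z)$ of Section 5.2 without the added paths. Take $P=K\max\{N,n\}$ for a large constant $K$. For small $c_\zeta$, the assumed loss is at most $\delta N/P$.

Let $z$ be proper, and compare $\mathbf L(G,z)$ with $\mathbf L(G,0)$. Group the moved edges by their old and new hubs. There are at most $36$ groups. For a group of size $k\le N$, let $\boldsymbol\sigma$ be the sum of its old edge vectors, and let $\mathbf v$ be the common difference between its new and old edge vectors. This group changes the Laplacian by

$$\boldsymbol\sigma\mathbf v^\top+\mathbf v\boldsymbol\sigma^\top+k\,\mathbf v\mathbf v^\top.$$

Define $\|\cdot\|_*$ and $F$ as in Section 5.2, relative to $\mathbf L(G,z)$. Thomson's principle gives $\|\boldsymbol\sigma\|_*^2\le N$, and we have $\|\mathbf v\|_*^2\le2/P$. Thus $F\le C\sqrt{N/P}\le1/2$, and the KL divergence between the two laws of the sample is at most $CN/K$.

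By Proposition 2, decoding succeeds with probability at least $3/4$ under $\mathbf L(G,z)$. By data processing for KL divergence, it succeeds under $\mathbf L(G,0)$ with probability at least

$$\exp\big(-\tfrac43(CN/K+\log2)\big).$$

Rounded signals from $\mathbf L(G,0)$ can be simulated without a coloring, in polynomial time and with total variation error $e^{-N}$. Repeating the experiment and checking each decoded coloring decides gap coloring in time $e^{Cm/K}\mathrm{poly}(m)$. For $K$ large in terms of $\zeta$, this contradicts the assumption. ∎
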